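\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The memory cost of one-pass denoising in Topological Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lattice methods reduce and denoise a point cloud in one pass, but under heavy noise they spend almost all of their memory on the noise. We ask how far any algorithm can avoid this. A fraction $p$ of a random stream lies on a $d$-dimensional manifold of codimension $c$, the rest is uniform noise, and an algorithm with $s$ bits of memory must approximate the barcodes of the manifold.

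For curves and surfaces with $d<2c$, we prove that the necessary and sufficient length of the stream is
\[
\max\Bigl\{p^{-1-\frac d{2c}},\ \min\bigl\{p^{-2}s^{-\frac{2c-d}{2c+d}},\ p^{-2-\frac d{2c}}s^{-1}\bigr\}\Bigr\}
\]
up to logarithmic factors. The optimal reduction changes from a lattice histogram to a localized subsample at $s=p^{-1/2-d/4c}$. In every dimension $d<2c$, reaching the statistical limit takes about $1/p$ bits, which is polynomially more than the number of points on the shape. For $d\ge2c$, polylogarithmic memory is enough. The lower bounds hold for all one-pass algorithms.
\end{abstract}

\keywords{Topological data analysis, Persistent homology, Data reduction, Denoising, Streaming algorithms, Memory--sample tradeoff}
\subjclass[2020]{Primary: 62R40. Secondary: 55N31, 68W27, 68Q17.}

\maketitle

\section{Introduction}\label{Intro}

Before the persistent homology of a large point cloud is computed, the cloud is usually reduced, for instance by subsampling~\cite{CFLMRW}, and cleared of background noise. Denoising with geometric or topological guarantees is studied in~\cite{AL,BRSSW,BDWW}. Arias-Castro, Donoho and Huo~\cite{ADH} and Arias-Castro, Efros and Levi~\cite{AEL} showed that a smooth shape can be detected even when it carries a vanishing fraction $p$ of the points. For a $C^2$ shape of dimension $d$ and codimension $c$, their tests use about $p^{-1-d/2c}$ points. These denoising and detection methods work with the whole noisy cloud in memory, which is what data reduction is meant to avoid.

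Choi, Oh, Park and Yang~\cite{COPY} proposed to carry out both tasks in one pass. Their Refined Characteristic Lattice Algorithm (RCLA) counts the points in each cell of a lattice and keeps the cells whose count reaches a threshold. Its output is small, but during the pass it holds a counter for every cell that the noise has visited. This raises a basic question: how much of the noise must be remembered before it can be removed?

The closest lower bounds come from the theory of data streams. In the needle problem, a fraction $p$ of $N$ otherwise uniform items are equal to one hidden value. Lovett and Zhang~\cite{LZ} proved that detection with $s$ bits requires $N\gtrsim p^{-2}/s$ up to a logarithm, and Braverman et al.~\cite{BGLWWZ} removed the logarithm. Tradeoffs are also known for uniformity testing~\cite{DGKR} and for planted bicliques and sparse signals~\cite{GHPS}. A manifold poses a different problem. Its points never repeat, and they are correlated at every scale. The true tradeoff turns out to be polynomially larger than $p^{-2}/s$, and it is not a function of the product $sN$.

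In this paper, we determine this tradeoff for curves and surfaces in every ambient dimension. To our knowledge, no such tradeoff was known even for plane curves. The contributions are the following, with logarithmic factors suppressed.
\begin{enumerate}
\item We give a windowed version of RCLA that works within a prescribed memory, and we prove a stability theorem for it (Section~\ref{WCLA}).
\item We prove that, on a shorter stream, no one-pass algorithm can tell a suitable random manifold from pure noise (Section~\ref{Lower}). One ingredient is a general inequality for finite-state algorithms whose inputs have a dependency graph (Lemma~\ref{LemDep}).
\item We deduce the optimal stream length for recovering barcodes (Theorem~\ref{Main} and Table~\ref{Tab}). The two bounds match if $d\le2$ or $d\ge2c$. In the remaining dimensions they match for $s\ge p^{-d(c+1)/(c(d+2))}$, a range that determines the memory needed at the statistical limit.
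\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Shape & $s_*$ & $s\le s_*$ & $s_*\le s\le 1/p$ & $s\ge1/p$\\
\midrule
Curve in $\R^2$ & $p^{-3/4}$ & $p^{-2}s^{-1/3}$ & $p^{-5/2}/s$ & $p^{-3/2}$\\
Curve in $\R^3$ & $p^{-5/8}$ & $p^{-2}s^{-3/5}$ & $p^{-9/4}/s$ & $p^{-5/4}$\\
Surface in $\R^3$ & -- & $p^{-2}$ & $p^{-2}$ & $p^{-2}$\\
Surface in $\R^4$ & $p^{-3/4}$ & $p^{-2}s^{-1/3}$ & $p^{-5/2}/s$ & $p^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{{\bf Optimal stream length with $s$ bits of memory.}}\label{Tab}
\end{table}

Section~\ref{Preliminaries} fixes the model and the tools. Sections~\ref{WCLA} and~\ref{Lower} prove the upper and lower bounds. Section~\ref{Application} combines them, and Section~\ref{Conclusion} lists what remains open.

\section{Preliminaries}\label{Preliminaries}

For a compact set $X\subset\R^m$, let $\mathcal B_n(X)$ be the $n$th barcode of the Vietoris--Rips filtration whose simplices at scale $t$ have diameter at most $2t$. We write $d_B$ for the bottleneck distance and $d_H$ for the Hausdorff distance.

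\begin{proposition}[\cite{CSO}]\label{PropStab}
For non-empty compact $X,Y\subset\R^m$ and all $n\ge0$, we have $d_B(\mathcal B_n(X),\mathcal B_n(Y))\le d_H(X,Y)$.
\end{proposition}

Fix $1\le d<m$ and put $c=m-d$. Fix also $\tau,a_0,\varepsilon>0$, small enough in terms of $d$ and $m$. A \emph{shape} is a pair $(M,\mu)$ such that
\begin{itemize}
\item $M\subset[\frac14,\frac34]^m$ is a closed $d$-dimensional $C^2$ submanifold of reach at least $\tau$;
\item $\mu$ is a probability measure on $M$ with $\mu\ge a_0\operatorname{vol}_M$.
\end{itemize}
By \cite[Theorem 4.18]{Fed}, the condition on the reach is equivalent to
\begin{equation}\label{eq:reach}
\operatorname{dist}(y-x,T_xM)\le \|y-x\|^2/2\tau\qquad(x,y\in M).
\end{equation}
We also use the standard fact that a ball of radius $\rho\le\tau/4$ centered on $M$ meets $M$ in volume comparable to $\rho^d$; see \cite{AL,NSW}.

Let $U$ be the uniform distribution on $[0,1]^m$. The \emph{stream} consists of independent points $X_1,\dots,X_N$ with law $(1-p)U+p\mu$. Thus the noise is a homogeneous Poisson point process conditioned on its number of points, and the data arrive in random order.

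\begin{definition}
A \emph{one-pass algorithm with $s$ bits} has states $W_0,\dots,W_N$ in a set of size at most $2^s$. The state $W_0$ is fixed, and $W_t$ is an arbitrary measurable function of $(t,W_{t-1},X_t,\omega)$. Here $\omega$ is a random seed that is independent of the stream. The output is a function of $(W_N,\omega)$.

Let $N^*(p,s)$ be the least $N$ for which such an algorithm outputs a finite set $X^*$ satisfying
\[
\Prob\bigl(d_B(\mathcal B_n(X^*),\mathcal B_n(M))\le\varepsilon\text{ for all }n\ge0\bigr)\ge\tfrac23
\]
for every shape $(M,\mu)$.
\end{definition}

Throughout, $p$ is sufficiently small, $L=\log(1/p)$, $\eta=p^{10}$ and $b=\min\{d,2\}$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,m,\tau,a_0,\varepsilon$. The notation $o(1)$ refers to $p\to0$ and is uniform in the algorithm. For $\beta>0$, define
\[
F_\beta(p,s)=
\begin{cases}
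\max\bigl\{p^{-1-\frac d{2c}},\ \min\{p^{-2}s^{-\frac{2c-d}{2c+\beta}},\ p^{-2-\frac d{2c}}s^{-1}\}\bigr\}&\text{if }d<2c,\\[2pt]
p^{-2}&\text{if }d\ge2c.
\end{cases}
\]

We write $\TV$ for total variation, $\KL$ for relative entropy, $\MI$ for mutual information, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2$ is jointly convex, $H^2\le2\TV$, $H^2\le\KL\le\chi^2$ and $2\TV^2\le\KL$. We need four further standard facts.
\begin{itemize}
\item[(I1)] If the $Y_i$ are independent given $Z$, then $\sum_i\MI(Y_i;W\mid Z)\le\MI((Y_i)_i;W\mid Z)$. This is at most $s$ if $W$ takes at most $2^s$ values.
\item[(I2)] If $Y$ is independent of $(Z,Z')$, then $\MI(Y;W\mid Z)\le\MI(Y;W\mid Z,Z')$.
\item[(I3)] $\MI(Y;W)\le\E\,\KL(\operatorname{law}(W\mid Y)\|R)$ for every fixed law $R$.
\item[(I4)] If $\xi$ is a standard Gaussian vector and $\Pi_w(\xi)=\Prob(W=w\mid\xi)$ is smooth, then $\MI(\xi;W)\le\frac12\sum_w\E[\|\nabla\Pi_w\|^2/\Pi_w]$.
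\end{itemize}
The last one is the logarithmic Sobolev inequality of Gross~\cite{Gro}, applied to each $\Pi_w$.

\begin{lemma}\label{LemTri}
If $P,P',R$ are laws on a finite set with $P,P'\le R/\eta$, then
\[
\sqrt{\KL(P\|R)}\le\sqrt{\KL(P'\|R)}+C\sqrt L\,H(P,P').
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=\operatorname{sign}(x-1)(x^2\log x^2-x^2+1)^{1/2}$. Then $\sqrt{\KL(P\|R)}$ is the $L^2(R)$ norm of $\phi(\sqrt{P/R})$. The derivative $\phi'(x)=2x\log x/\phi(x)$ extends continuously to $[0,\infty)$ and is $O(\sqrt{\log x})$ at infinity. Hence $\phi$ is $C\sqrt L$-Lipschitz on $[0,\eta^{-1/2}]$, and the triangle inequality in $L^2(R)$ gives the claim.
\end{proof}

The next lemma is a weak form of the Hellinger chain rule; compare \cite{Jay}.

\begin{lemma}\label{LemChain}
Consider two finite Markov chains with the same initial state and with kernels $K_t$ and $K_t'$, $1\le t\le n$. If $(W_t)$ is the first chain, the laws of the final states are within total variation
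\[
n\eta+C\Bigl(L\sum_t\E H^2\bigl(K_t(W_{t-1}),K'_t(W_{t-1})\bigr)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Replacing each $K_t'$ by $R_t=(1-\eta)K_t'+\eta K_t$ changes the final law by at most $n\eta$. Lemma~\ref{LemTri} with $P'=R$, followed by convexity, gives $\KL(K_t\|R_t)\lesssim LH^2(K_t,K_t')$ at every state. Now apply the chain rule for $\KL$ and Pinsker's inequality.
\end{proof}

\section{The Windowed Characteristic Lattice Algorithm}\label{WCLA}

\subsection{\bf RCLA and its windowed version}

We modify RCLA in two ways. The lattice is maintained only inside a few random windows, and the threshold is applied to thin unions of cells. Counting in strips of length $r$ and width $r^2$ is taken from \cite{ADH,AEL} and is a local form of the Hough transform~\cite{DH}.

Let $r$ be a power of $\frac12$ with $p^{1/2c}\le r\le r_*$, where $r_*$ is a small constant, and put $\delta=r^2$. For a cube $Q$ of the lattice $r\Z^m$, its \emph{window} $3Q$ is the concentric cube of side $3r$. Fix an $r$-net of the Grassmannian of $d$-planes of size at most $r^{-C}$. Given $V$ in this net and $z\in Q\cap\delta\Z^m$, the corresponding \emph{slab} is the union of the $\delta$-cells of $3Q$ whose centers lie within $C_1\delta$ of $z+V$.

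Each window has at most $r^{-C}$ slabs, and each slab $\Sigma$ has volume $|\Sigma|\lesssim r^{d+2c}$. Suppose that $Q$ contains a point $x\in M$. For a suitable constant $C_1$, inequality \eqref{eq:reach} shows that one slab contains all points of $M$ at distance less than $r$ from $x$. This slab satisfies
\begin{equation}\label{eq:slab}
\mu(\Sigma)\ge a_1r^d
\end{equation}
for a constant $a_1>0$. With a large constant $C_2$, set
\[
T=\lceil C_2Lp^{-2}r^{2c-d}\rceil,\qquad k=\tfrac14a_1pTr^d.
\]
The \emph{Windowed Characteristic Lattice Algorithm} (WCLA) proceeds as follows.
\begin{enumerate}
\item Choose $\lceil C_2Lr^{-c}\rceil$ cubes $Q\subset[0,1]^m$ independently and uniformly. Process their windows in batches that fit in memory, using $T$ new stream points for each batch.
\item In each window, record the non-empty $\delta$-cells and their counts. If the window receives more than $2T(3r)^m$ points, accept it and stop recording.
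\item Otherwise, accept the window if some slab $\Sigma$ receives at least $T|\Sigma|+k$ points.
\item In a fixed lattice with cells of diameter $\varepsilon/4$, mark each cell that contains the center of an accepted window. Output the set $X^*$ of centers of the marked cells.
\end{enumerate}

\subsection{\bf Stability theorem for WCLA}

\begin{theorem}\label{ThmStab}
For every shape, with probability $1-o(1)$ we have $d_H(X^*,M)\le\varepsilon$, and hence $d_B(\mathcal B_n(X^*),\mathcal B_n(M))\le\varepsilon$ for all $n\ge0$.
\end{theorem}

\begin{proof}
The choice of $T$ and the bound $r^{2c}\ge p$ give
\[
k^2/(Tr^{d+2c})\gtrsim C_2L,\qquad k\gtrsim C_2L,\qquad Tr^m\ge C_2L.
\]
If $3Q$ misses $M$, the count of a slab is binomial with mean at most $T|\Sigma|$, and the count of the window has mean at most $T(3r)^m$. If $Q$ meets $M$, the count of the slab in \eqref{eq:slab} has mean at least
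\[
(1-p)T|\Sigma|+4k\ge T|\Sigma|+2k,
\]
since $r_*$ is small. There are at most $p^{-C}$ slabs in all. For large $C_2$, Bernstein's inequality and a union bound show that, with probability $1-o(1)$, every accepted window meets $M$ and every chosen cube that meets $M$ has its window accepted.

Take an $\varepsilon/4$-net of $M$ of bounded size. For each net point $x$, the volume bounds show that $\gtrsim r^{-d}$ of the $r^{-m}$ cubes meet $M$ within $\varepsilon/4$ of $x$. With probability $1-o(1)$, one of them is chosen for every $x$. On both events, $d_H(X^*,M)\le\frac34\varepsilon+2\sqrt m\,r\le\varepsilon$. Proposition~\ref{PropStab} completes the proof.
\end{proof}

\subsection{\bf Implementation of WCLA with $s$ bits}

\begin{proposition}\label{PropUpper}
If $s\ge L^4$, then $N^*(p,s)\le L^CF_d(p,s)$.
\end{proposition}

\begin{proof}
One window takes $s_1\asymp L\min\{r^{-m},Tr^m\}$ bits, and the marks take $O(1)$ bits. If $s\ge2s_1$, the algorithm therefore uses
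\begin{equation}\label{eq:cost}
N\lesssim T\,(1+Lr^{-c}s_1/s)
\end{equation}
points. For $d\ge2c$, take $r\asymp r_*$, which gives $N\lesssim Lp^{-2}$.

Let $d<2c$, and put $s_*=p^{-(2c+d)/4c}$. This is the value of $s$ at which the two terms of the minimum in $F_d$ agree. If $s\le s_*$, take $r\asymp(L^3/s)^{1/(2c+d)}$. Then $Lr^{-c}s_1\lesssim L^2r^{-2c-d}\lesssim s/L$, so
\[
N\lesssim T\le L^Cp^{-2}s^{-(2c-d)/(2c+d)}.
\]
If $s>s_*$, take $r\asymp p^{1/2c}$. Then $T\asymp Lp^{-1-d/2c}$ and $s_1\lesssim L^2p^{-1/2}=o(s)$. Now \eqref{eq:cost} gives $N\lesssim T(1+L^3/(ps))$.
\end{proof}

For $s<s_*$ the memory holds a histogram. For $s>s_*$ almost all cells are empty, and the memory is in effect a list of the points that fell in the windows. In both cases the running time is polynomial in $1/p$.

\section{Comparison with All One-Pass Algorithms}\label{Lower}

We construct a random manifold and reveal it one scale at a time. The coarse scales cannot be detected from $N$ points at all. The intermediate scales can be detected only by keeping many counts, and the fine scales only by keeping many points. In this section the seed $\omega$ is fixed, so the algorithm is deterministic.

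\subsection{\bf Data}\label{Data}

We work on the flat torus $\T^m=\T^d\times\T^c$, with points $x=(u,y)$, supremum distance $|\cdot|$ and uniform law $U$. The construction is moved to the cube in Theorem~\ref{ThmHide}.

Fix $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\Z^d}\psi(u-z)^2=1$. For $j\ge2$ and $z\in(\Z/2^j\Z)^d$, let $\psi_{j,z}(u)=\psi(2^ju-z)$, regarded as a function on $\T^d$. Put
\[
r_j=2^{-j},\qquad\sigma=L^{-2},\qquad h_j=\frac{r_j^2}{(L+j)^2},\qquad w_j^2=\sum_{i\ge j}h_i^2.
\]
Using independent standard Gaussian vectors in $\R^c$ as coefficients, define $f=\sum_{j\ge1}f_j$ by
\[
f_1(u)=\sigma\Bigl(\xi_0+\sum_{i=1}^d(\xi_i\cos2\pi u_i+\xi_i'\sin2\pi u_i)\Bigr),\qquad
f_j=h_j\sum_z\xi_{j,z}\psi_{j,z}\quad(j\ge2).
\]
The largest coefficient of level $j$ has expected norm $O(\sqrt j)$. Hence
\begin{equation}\label{eq:C2}
\E\|f\|_{C^2}\lesssim\sum_{j\ge1}\sqrt j\,(L+j)^{-2}\lesssim L^{-1/2}.
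\end{equation}
For $j\ge2$, each coordinate of $f_j(u)$ has variance $h_j^2$. Moreover,
\begin{equation}\label{eq:local}
\text{if $|u-u'|\ge2r_j$, no coefficient of level at least $j$ affects both $f(u)$ and $f(u')$.}
\end{equation}

Let $g_v$ be the density of $N(0,v\,\mathrm{Id}_c)$ modulo $\Z^c$, so that $g_v\lesssim1+v^{-c/2}$. Given $f$, let $\mu_\infty$ be the law of $(u,f(u))$ for uniform $u$. For $2\le j<\infty$, define the \emph{blurred shape} by its density
\[
\mu_j(u,y)=g_{w_j^2}\bigl(y-f_{<j}(u)\bigr).
\]
Thus $\mu_j=\E[\mu_\infty\mid f_{<j}]$. Finally, put $P_j=(1-p)U+p\mu_j$ for $2\le j\le\infty$.

\subsection{\bf Algorithms with unlimited memory}

This subsection and the next bound Gaussian densities by successive conditional variances, following Berman's method of local nondeterminism~\cite{Ber}.

\begin{lemma}\label{LemStat}
If $N\le L^{-2c-2}p^{-1-\min\{1,d/2c\}}$, then $\TV(\E P_\infty^{\otimes N},U^{\otimes N})=o(1)$.
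\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n\in\T^d$ be distinct. Put $D_1=\frac12$ and $D_i=\min_{l<i}|u_i-u_l|$ for $i\ge2$. By \eqref{eq:local}, each coordinate of $f(u_i)$ has conditional variance at least $h_j^2$ given $f(u_1),\dots,f(u_{i-1})$, whenever $2r_j\le D_i$. Therefore $\E\mu_\infty^{\otimes n}$ has a density $\lambda_n$ with
\[
\lambda_n\le\prod_{i=1}^n\chi(D_i),\qquad\chi(D)=CD^{-2c}\bigl(L+\log(1/D)\bigr)^{2c}.
\]
Let $\theta=\min\{1,d/2c\}-1/L$. Since $d-2c\theta\ge2c/L$, we have $\int\chi(|u|)^\theta du\lesssim L^{2c+1}$. Integrating over $u_n,\dots,u_1$ in turn gives
\[
\int\prod_i\chi(D_i)^\theta\,du_1\cdots du_n\le n!\,(CL^{2c+1})^n.
\]
Let $S$ be the set of times at which a shape point is drawn, and put $Z=\sum_{\varnothing\ne A\subset S}p^{|A|}\lambda_{|A|}(X_A)$. As $x\mapsto x^\theta$ is subadditive,
\[
\E\min\{Z,1\}\le\E Z^\theta\le\sum_{n\ge1}\bigl(CNp^{1+\theta}L^{2c+1}\bigr)^n=o(1).
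\]

The density of $\E P_\infty^{\otimes N}$ is $\Lambda=\sum_Ap^{|A|}(1-p)^{N-|A|}\lambda_{|A|}(x_A)$, where $A$ ranges over all sets of times. Integrating out the noise points gives $\E[\Lambda(X)\mid S,X_S]\le1+Z$. By Jensen's inequality,
\[
\int\Lambda\min\{\Lambda,2\}=\E\min\{\Lambda(X),2\}\le1+o(1).
\]
For $x\ge0$ we have $x\min\{x,2\}=2x-1+\min\{(x-1)^2,1\}$. It follows that $\int\min\{(\Lambda-1)^2,1\}=o(1)$, and so $\TV=\int(1-\Lambda)_+=o(1)$.
\end{proof}

\subsection{\bf Coarse scales}

From here through Section~\ref{Mid}, assume that $d<2c$ and $1\le s\le1/p$. Fix integers $2\le j_0\le J$, and a power of two $B$ that divides $N$, such that
\begin{equation}\label{eq:par}
p\,r_J^{-2c}\le L^{-2c-3},\qquad\tfrac12<Bp\,r_J^d\le1,\qquad Np^2r_{j_0}^{d-2c}\le L^{-2c-3}.
\end{equation}
Then $J\le L$ and $B\le N\le p^{-2}$. For $2\le j\le J$, we have
\begin{equation}\label{eq:par2}
w_j\asymp h_j\asymp\sigma r_j^2,\qquad p\sup\mu_j\lesssim L^{-3},\qquad Bp^2r_j^{d-2c}\le L^{-2c-3}.
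\end{equation}
Divide the stream into blocks of length $B$, and fix one of them as the \emph{current block}.

\begin{definition}
For $j_0\le j\le J$, the \emph{hybrid experiment of level $j$} is the following. Given $f$, the points before the current block are independent with law $P_{j_0}$. Independently, each time in the current block is
\begin{itemize}
\item a \emph{free time} with probability $\frac12$, and its point has law $U$;
\item a \emph{shape time} with probability $p$, and its point has law $\mu_j$;
\item an \emph{ordinary time} with probability $\frac12-p$, and its point has law $U$.
\end{itemize}
Let $G$ be the set of free times, and let $X$ denote all the points. We write $\E_0$ for the expectation when, instead, the points are independent and uniform, and $X$, $G$ and $f$ are independent.
\end{definition}

The points of the current block have law $P_j$. The purpose of the free times is that, once $G$ and the other points are given, the remaining randomness does not depend on $f$.

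For $v\in\T^d$, let $\zeta_v$ be the collection of coefficients of levels less than $j$ that affect $f$ somewhere on $\{|u-v|\le2r_j\}$. It determines $\mu_j$ above this set. Part (2) of the next lemma says that the data do not reveal where this piece of the shape lies.

\begin{lemma}\label{LemBlind}
\begin{enumerate}
\item $\TV(\E P_{j_0}^{\otimes N},U^{\otimes N})=o(1)$.
\item Let $C_0$ be a constant. In every hybrid experiment, each function $\Psi(G,X,\zeta_v)$ with $0\le\Psi\le p^{-C_0}$ satisfies $\E\Psi\lesssim\E_0\Psi+p^{C_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $G$. Given $f$, the point $X_t$ has density $1-p_t+p_t\mu_{j(t)}$, where $0\le p_t\le2p$ and $j(t)\in\{j_0,j\}$. Let $\Lambda$ be the density of $X$ given $\zeta_v$, and put $q=\lceil L\rceil$. We claim that
\begin{equation}\label{eq:moment}
\E_0\Lambda^q\le1+o(1).
\end{equation}

Let $f^1,\dots,f^q$ be copies of $f$ that share $\zeta_v$ and are otherwise independent. Then
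\[
\E_0\Lambda^q=\E\prod_t\int\prod_{\alpha=1}^q\bigl(1-p_t+p_t\mu^\alpha_{j(t)}\bigr).
\]
Expand the inner product. The terms of degree at most one in the $\mu^\alpha$ contribute at most $1$. Since $p_t\mu_{j(t)}^\alpha\le1/q$ by \eqref{eq:par2}, the other terms contribute at most $3p_t^2\sum_{\alpha<\beta}\int\mu^\alpha_{j(t)}\mu^\beta_{j(t)}$. Put $O_i=\int\mu_i^1\mu_i^2$. By convexity of the exponential,
\begin{equation}\label{eq:overlap}
\E_0\Lambda^q\le\max\bigl\{\E\exp(12q^2Np^2O_{j_0}),\ \E\exp(12q^2Bp^2O_j)\bigr\}.
\end{equation}

Let $i\in\{j_0,j\}$ and $\bar f=f^1_{<i}-f^2_{<i}$. Then $O_i=\int g_{2w_i^2}(\bar f(u))\,du$. The expectation of $\prod_{l\le n}g_{2w_i^2}(\bar f(u_l))$ is the density at $0$, modulo integers, of the Gaussian vector $(\bar f(u_l)+\sqrt2w_iZ_l)_{l\le n}$, where the $Z_l$ are independent standard Gaussian vectors.

Let $D_l$ be the distance from $u_l$ to $\{v,u_1,\dots,u_{l-1}\}$. Given the earlier entries, each coordinate of the $l$th entry has variance $\gtrsim\sigma^2\max\{D_l,r_i\}^4$. If $D_l<8r_i$, this comes from $Z_l$. Otherwise, take the least $i'$ with $4r_{i'}\le D_l$, so that $i'<i$. The coefficients of level $i'$ that affect $u_l$ are not in $\zeta_v$ and affect no earlier point, and they contribute variance $2h_{i'}^2$. Because $d<2c$, we obtain
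\[
\E O_i^n\le\int\prod_{l=1}^nC\sigma^{-c}\max\{D_l,r_i\}^{-2c}\,du_1\cdots du_n\le n!\,\bigl(CL^{2c}r_i^{d-2c}\bigr)^n.
\]
By \eqref{eq:par} and \eqref{eq:par2}, both expectations in \eqref{eq:overlap} are at most $\sum_{n\ge0}(C/L)^n$. This proves \eqref{eq:moment}.

The same calculation applies to $N$ points of law $P_{j_0}$ with no current block. By Jensen's inequality, the density of $\E P_{j_0}^{\otimes N}$ then has second moment $1+o(1)$, which gives (1). For (2), H\"older's inequality yields
\[
\E\Psi=\E_0[\Lambda\Psi]\le2p^{-C_0/q}(\E_0\Psi)^{1-1/q}\le2e^{2C_0}\bigl(\E_0\Psi+p^{C_0}\bigr).
\]
It remains to average over $G$.
\end{proof}

Run the algorithm on points of law $P_{j_0}$ up to the start of the current block. Given $f$ and the resulting state, let $\mathsf K_j$ be the law of the state after $B$ further points of law $P_j$. Our goal is to bound $\E H^2(\mathsf K_{j_0},\mathsf K_\infty)$.

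\subsection{\bf Fine scales}

We first show that an algorithm can notice dependence between its inputs only by carrying information from one input to another.

Let $I_0$ be an interval of $B$ times, let $S\subset I_0$, and let $\Gamma$ be a graph on $S$. Let $Y=(Y_i)_{i\in S}$ be random variables such that $Y_A$ and $Y_{A'}$ are independent whenever $A,A'$ are disjoint and no edge joins them. Consider a finite Markov chain with a fixed initial state, whose transition at each time $i\in S$ also depends on an input. In the \emph{reference run}, the inputs are independent variables $\widetilde Y_i$ with the same marginal laws as the $Y_i$.

Let $K^\varnothing$ be the law of the final state in the reference run. Let $K^Y$ be its conditional law given $Y$ when the inputs are $Y$. For a dyadic subinterval $I\subset I_0$, let $W_I^-$ and $W_I^+$ be the states before and after $I$ in the reference run. For $i\in S\cap I$, put
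\[
\iota(I,i)=\MI\bigl(\widetilde Y_i;W_I^+\mid W_I^-,\widetilde Y_{(S\cap I)\setminus\{i\}}\bigr).
\]
Call the pair $(I,i)$ \emph{charged} if either $I=I_0$, or $I$ is the left half of its parent and $i$ has a neighbor in the right half.

\begin{lemma}\label{LemDep}
We have $\displaystyle\E H^2(K^Y,K^\varnothing)\lesssim L^2\sum_{(I,i)\ \mathrm{charged}}\iota(I,i)+B\eta$.
\end{lemma}

\begin{proof}
Let $T_I$ be the set of $i\in S\cap I$ with no later neighbor in $I$. It spans no edge, so the variables $Y_i$, $i\in T_I$, are independent. Put $T_I'=T_{\mathrm{parent}(I)}\cap I\subset T_I$ and $T'_{I_0}=\varnothing$.

Let $K_I$ be the transition kernel across $I$ when the inputs in $T_I$ are fixed at $Y_{T_I}$ and the others are drawn as in the reference run. Define $K_I'$ in the same way from $T_I'$. If $I$ has halves $I_1$ and $I_2$, then $K_I=K'_{I_1}K'_{I_2}$. Define recursively
\[
R_I=(1-2\eta)R_{I_1}R_{I_2}+\eta K_I+\eta K_I',
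\]
where $R_{I_1}R_{I_2}$ is replaced by $K_I$ if $|I|=1$. The kernel $R_I$ depends only on $Y_{S\cap I}$. Since there are fewer than $2B$ dyadic intervals, the final law under $R_{I_0}$ is within total variation $4B\eta$ of $K^Y$.

Evaluate the kernels of $I$ at a state that has the law of $W_I^-$ and is independent of $Y$, and put
\[
e_I=\E\,\KL(K_I\|R_I),\qquad e_I'=\E\,\KL(K_I'\|R_I),\qquad\gamma_I=\E H^2(K_I,K_I').
\]
Lemma~\ref{LemTri} and Minkowski's inequality give
\begin{equation}\label{eq:rec1}
\sqrt{e_I'}\le\sqrt{e_I}+C\sqrt{L\gamma_I}.
\end{equation}
Next, consider the middle state of $I$ produced by $K'_{I_1}$. It depends on $Y$ only through $Y_{T_I\cap I_1}$. These variables are independent, so the middle state has the law of $W_{I_2}^-$. Their indices have no neighbor in $I_2$, so the middle state is independent of $Y_{S\cap I_2}$. The chain rule for $\KL$ therefore gives
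\begin{equation}\label{eq:rec2}
e_I\le e'_{I_1}+e'_{I_2}+3\eta.
\end{equation}
For $|I|=1$ we have $e_I\le3\eta$.

Let $E_n$ be the sum of $e'_I$ over the intervals of length $2^n$, and let $E_{-1}=0$. By \eqref{eq:rec1}, \eqref{eq:rec2} and Minkowski's inequality,
\[
\sqrt{E_n}\le\sqrt{E_{n-1}}+\sqrt{3\eta B2^{-n}}+C\Bigl(L\sum_{|I|=2^n}\gamma_I\Bigr)^{1/2}.
\]
There are $O(L)$ levels, so $e'_{I_0}\lesssim L^2\sum_I\gamma_I+B\eta$. Moreover, by the chain rule and (I2),
\[
\gamma_I\le\E\,\KL(K_I\|K_I')=\MI\bigl(\widetilde Y_{T_I\setminus T_I'};W_I^+\mid W_I^-,\widetilde Y_{T_I'}\bigr)\le\sum_{i\in T_I\setminus T_I'}\iota(I,i).
\]
The set $T_I\setminus T_I'$ is empty if $I$ is a right half. In all other cases, its elements form charged pairs with $I$. Finally, $K'_{I_0}$ produces $K^\varnothing$, so $\E H^2(K^Y,K^\varnothing)\le2e'_{I_0}+16B\eta$.
\end{proof}

\begin{lemma}\label{LemFine}
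We have $\E H^2(\mathsf K_J,\mathsf K_\infty)\lesssim L^{2c+3}ps$.
\end{lemma}

\begin{proof}
The \emph{labels} of the current block are its set $S$ of shape times and the base coordinates $(u_i)_{i\in S}$. Condition on the labels, on $f_{<J}$ and on the initial state of the block. All of these are independent of $f_{\ge J}$. Put $Y_i=f_{\ge J}(u_i)$, and join $i$ to $i'$ when $|u_i-u_{i'}|<2r_J$. By \eqref{eq:local}, Lemma~\ref{LemDep} applies. The reference run is the hybrid experiment of level $J$. Averaging $K^Y$ and $K^\varnothing$ over the labels gives $\mathsf K_\infty$ and $\mathsf K_J$. By convexity, it suffices to bound the expected sum over charged pairs.

The quantity $\iota(I,i)$ does not depend on the labels after $I$. Given the labels up to the end of a left half $I$, the pair $(I,i)$ is charged with probability at most $|I|p(4r_J)^d$. By \eqref{eq:par}, the sum of these bounds over all dyadic $I$ is $O(L)$. Thus it is enough to prove that, for every $I$,
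\begin{equation}\label{eq:iota}
\E\sum_{i\in S\cap I}\iota(I,i)\lesssim L^{2c}ps.
\end{equation}

For $i\in I$ and $x\in\T^m$, let $\Pi_i^x$ be the law of $W_I^+$ obtained by setting $X_i=x$, resampling the points at the times $(G\cap I)\setminus\{i\}$ uniformly, and keeping all other points. Put
\[
\kappa_i(x)=\KL\Bigl(\Pi_i^x\,\Big\|\int\Pi_i^{x'}dx'\Bigr).
\]
The function $\kappa_i$ is determined by $(G,X)$ and involves neither $X_i$ nor the type of the time $i$. Its integral is a mutual information with $W_I^+$, so $\int\kappa_i\le s$. In $\iota(I,i)$, use (I2) to condition also on $G$ and on the points that are kept, and then apply (I3). This gives
\[
\E[\one_{i\in S}\,\iota(I,i)]\le\E[\one_{i\in S}\,\kappa_i(X_i)]=p\,\E\int\kappa_i\mu_J.
\]

Partition $\T^d$ into cubes of side $r_J$. The part of $\sum_i\int\kappa_i\mu_J$ above the cube with center $v$ is a function of $(G,X,\zeta_v)$ bounded by $Bs\sup\mu_J\le p^{-4}$. Apply Lemma~\ref{LemBlind}(2) to each part, with $C_0$ large. Since $\E\mu_J(x)\lesssim\sigma^{-c}$ for every $x$, we get
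\[
\E\sum_{i\in I}\int\kappa_i\mu_J\lesssim1+\sigma^{-c}\,\E_0\sum_{i\in I}\int\kappa_i=1+2\sigma^{-c}\,\E_0\sum_{i\in G\cap I}\int\kappa_i.
\]
For $i\in G\cap I$, the integral $\int\kappa_i$ is the mutual information of $X_i$ and $W_I^+$, given the values of $G$ and of the points outside $G\cap I$. The last sum is therefore at most $s$ by (I1). This proves \eqref{eq:iota}.
\end{proof}

\subsection{\bf Intermediate scales}\label{Mid}

The next proof combines a step-by-step bound on relative entropy, as in Jaeger and Tessaro~\cite{JT}, with the Fisher information of a compressed sample, as in Barnes, Han and \"Ozg\"ur~\cite{BHO}. The geometric gain comes from the fact that the algorithm knows neither the position nor the tangent plane of the shape.

\begin{lemma}\label{LemMid}
For $j_0<j\le J$, we have $\E H^2(\mathsf K_{j-1},\mathsf K_j)\lesssim L^{4c+1}s\,(p+Bp^2r_j^{d+b})$.
\end{lemma}

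\begin{proof}
Work in the hybrid experiment of level $j$, and number the times of the current block $1,\dots,B$. Let $\xi$ be the coefficients of level $j-1$. Let $\mathcal F$ be generated by $f_{<j-1}$ and the points before the block, so that $\xi$ is independent of $\mathcal F$. Put $\mathcal I=\max_{t\le B}\MI(\xi;W_t\mid\mathcal F)$.

\smallskip
\emph{Step 1: reduction to $\mathcal I$.}
Let $\overline{\mathsf K}=\E[\mathsf K_j\mid\mathcal F]$. Then $\E H^2(\mathsf K_j,\overline{\mathsf K})\le\mathcal I$. Given $\mathcal F$ and $W_{t-1}$, the point $X_t$ has density $1-p+p\hat\mu_t$, where $\hat\mu_t=\E[\mu_j\mid W_{t-1},\mathcal F]$. Apply data processing and the chain rule to $(W_{t-1},X_t)$ at each time, and use $\KL\le\chi^2$. We obtain
\[
\E\,\KL(\overline{\mathsf K}\|\mathsf K_{j-1})\le2p^2\sum_{t=1}^B\E\|\hat\mu_t-\mu_{j-1}\|_2^2.
\]
For $u$ in a lattice cube $Q\subset\T^d$ of side $r_{j-1}$, the function $\mu_j(u,\cdot)$ depends on $\xi$ only through the coefficients $\xi_Q$ at the vertices of $Q$. Its squared $L^2$ norm is $O(w_j^{-c})$, and its mean given $\mathcal F$ is $\mu_{j-1}(u,\cdot)$. By Pinsker's inequality,
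\[
\E\|\hat\mu_t(u,\cdot)-\mu_{j-1}(u,\cdot)\|_2^2\lesssim w_j^{-c}\,\MI(\xi_Q;W_{t-1}\mid\mathcal F).
\]
The cubes fall into $2^d$ classes, within each of which the vertex sets are disjoint. By (I1), these informations sum over $Q$ to at most $2^d\mathcal I$. Hence $\E\,\KL(\overline{\mathsf K}\|\mathsf K_{j-1})\lesssim Bp^2w_j^{-c}r_j^d\,\mathcal I$, and \eqref{eq:par2} gives
\begin{equation}\label{eq:step1}
\E H^2(\mathsf K_{j-1},\mathsf K_j)\lesssim\mathcal I.
\end{equation}

\smallskip
\emph{Step 2: reduction to a quadratic form.}
Fix a time $t$ attaining $\mathcal I$, and let $G_t=G\cap[1,t]$. The derivative of $\mu_j$ in the $l$th coordinate of $\xi_{j-1,z}$ is
\[
\varphi_{z,l}(u,y)=-h_{j-1}\,\psi_{j-1,z}(u)\,(\partial_lg_{w_j^2})\bigl(y-f_{<j}(u)\bigr),
\]
and it has integral zero. The corresponding derivative of $\Pi_w=\Prob(W_t=w\mid\xi,\mathcal F)$ is
\begin{align*}
\partial_{z,l}\Pi_w&=p\sum_{i\le t}\int\varphi_{z,l}(x)\,\Prob(W_t=w\mid X_i=x,\xi,\mathcal F)\,dx\\
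&=2p\,\E\Bigl[\one_{W_t=w}\sum_{i\in G_t}\varphi_{z,l}(X_i)\Bigm|\xi,\mathcal F\Bigr].
\end{align*}
Let $\mathcal D$ consist of $G$ and all points at times outside $G$, including those before the block. For $i\in G_t$, let $\nu_i$ be the density of $X_i$ given $(W_t,\mathcal D,f)$. The free points are independent and uniform given $(\mathcal D,f)$. Hence $\nu_i$ is a function of $(W_t,\mathcal D)$ alone, and it is the same function under $\E_0$. Put
\[
a=\sum_{i\in G_t}(\nu_i-1).
\]
By (I4) and Jensen's inequality, $\mathcal I\le2p^2\sum_{z,l}\E(\int a\varphi_{z,l})^2$. Each square is a function of $(G,X,\zeta_v)$ with $v=r_{j-1}z$, and it is at most $p^{-C}$ because $\int|a|\le2B$. Lemma~\ref{LemBlind}(2), with $C_0$ large, gives
\begin{equation}\label{eq:step2}
\mathcal I\lesssim p^2+p^2\sum_{z,l}\E_0\Bigl(\int a\varphi_{z,l}\Bigr)^2.
\end{equation}
Under $\E_0$, the function $a$ is independent of $f$.

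\smallskip
\emph{Step 3: averaging over the shape.}
The shift $\sigma\xi_0$ has density $O(\sigma^{-c})$ on $\T^c$. At the cost of this factor in \eqref{eq:step2}, we may take it to be uniform. Averaging first over the shift and then over the other coefficients, we find that $\mathcal K(x,x')=\sum_{z,l}\E[\varphi_{z,l}(x)\varphi_{z,l}(x')]$ equals
\[
h_{j-1}^2\sum_z\psi_{j-1,z}(u)\psi_{j-1,z}(u')\,\bigl(-\Delta g_{2w_j^2+V}\bigr)(y-y').
\]
Here $V$ is the variance of one coordinate of $f_{<j}(u)-f_{<j}(u')$. Level $1$ contributes $\asymp\sigma^2|u-u'|^2$ to $V$, and level $i\ge2$ contributes $\lesssim\sigma^2r_i^2|u-u'|^2$. Thus $2w_j^2+V\asymp\sigma^2D^2$, where $D=r_j^2+|u-u'|$. Also $D\lesssim r_j$ wherever $\mathcal K\ne0$. The bound $|\Delta g_v(y)|\lesssim v^{-1-c/2}(1+|y|/\sqrt v)^{-m-2}$ now gives
\[
|\mathcal K(x,x')|\lesssim\sigma^{-c}r_j^4\,D^d\,(D+|y-y'|)^{-m-2}.
\]
Consequently, with $\rho$ ranging over the dyadic numbers in $[r_j^2,1]$,
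\begin{equation}\label{eq:step3}
|\mathcal K(x,x')|\lesssim\sigma^{-c}\sum_\rho r_j^4\min\{\rho,r_j\}^d\rho^{-m-2}\,\one_{|x-x'|\le\rho}.
\end{equation}

\smallskip
\emph{Step 4: the memory bound.}
We claim that for each such $\rho$,
\begin{equation}\label{eq:step4}
\E_0\iint_{|x-x'|\le\rho}|a(x)a(x')|\,dx\,dx'\lesssim(B\rho^m+L)\,s.
\end{equation}
Partition $\T^m$ into cubes $Q$ of side $\rho$. The double integral is at most $3^m\sum_Q(\int_Q|a|)^2$. Let $n_Q$ be the number of $i\in G_t$ with $X_i\in Q$, and put
\[
A_Q=\sum_{i\in G_t}\int_Q(\sqrt{\nu_i}-1)^2,\qquad A=\sum_QA_Q.
\]
Then $A\le2B$, and $\E_0A\le s$ by $H^2\le\KL$ and (I1). Write $\nu_i-1=(\sqrt{\nu_i}-1)(\sqrt{\nu_i}+1)$. The Cauchy--Schwarz inequality gives
\[
\Bigl(\int_Q|a|\Bigr)^2\le2A_Q\bigl(\E_0[n_Q\mid W_t,\mathcal D]+B\rho^m\bigr).
\]
So the left side of \eqref{eq:step4} is $\lesssim\E_0[A(\max_Qn_Q+B\rho^m)]$. There are at most $p^{-m}$ cubes. By Chernoff's bound, $\max_Qn_Q\le C(B\rho^m+L)$ outside an event of probability $\eta$. That event contributes $O(B^2\eta)=o(1)$, which proves \eqref{eq:step4}.

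Combining \eqref{eq:step2}, \eqref{eq:step3} and \eqref{eq:step4}, we obtain
\[
\mathcal I\lesssim p^2+\sigma^{-2c}p^2s\sum_\rho r_j^4\min\{\rho,r_j\}^d\bigl(B\rho^{-2}+L\rho^{-m-2}\bigr).
\]
The terms containing $B$ are largest at $\rho=r_j^2$ if $d\le2$, and at $\rho=r_j$ if $d\ge2$. Each is therefore at most $Br_j^{d+b}$. The other terms sum to $O(Lr_j^{-2c})$. Since $pr_j^{-2c}\le1$, the lemma follows from \eqref{eq:step1}.
\end{proof}

\subsection{\bf Indistinguishability from noise}

Fix two disjoint closed balls in $(\frac14,\frac34)^m$, depending only on $m$.

\begin{theorem}\label{ThmHide}
In either ball there is a random shape $(M,\mu)$, with $M$ diffeomorphic to $\T^d$ and with a law that does not depend on $s$ or $N$, for which the following holds. If $s\ge1$ and $N\le L^{-C}F_b(p,s)$, then for every one-pass algorithm with $s$ bits and every seed, the laws of $W_N$ under
\[
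U^{\otimes N}\qquad\text{and}\qquad\E\bigl((1-p)U+p\mu\bigr)^{\otimes N}
\]
are within total variation $o(1)$.
\end{theorem}

\begin{proof}
We first prove the statement on $\T^m$ for $\mu_\infty$. If Lemma~\ref{LemStat} applies, we are done. Otherwise, for large $C$, we have $d<2c$ and $N>L^{-2c-2}p^{-1-d/2c}$, and $F_b$ equals the minimum in its definition.

Let $J$ be the largest integer satisfying the first condition in \eqref{eq:par}, and choose $B$ by the second. Then $r_J\asymp(pL^{2c+3})^{1/2c}$ and $B\le p^{-1-d/2c}$. Append points that the algorithm ignores until $B$ divides $N$. With $C'=C-2c-3$, we still have
\begin{equation}\label{eq:small}
Np^2\le L^{-C'}s^{-\frac{2c-d}{2c+b}},\qquad sNp^{2+d/2c}\le L^{-C'}.
\end{equation}
For large $C$, the second inequality implies $s\le1/p$. Let $j_0\le J$ be the largest integer satisfying the third condition in \eqref{eq:par}. The first inequality shows that $j_0\ge2$.

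Lemmas~\ref{LemFine} and~\ref{LemMid} and the triangle inequality give, for every block,
\[
\E H^2(\mathsf K_{j_0},\mathsf K_\infty)\lesssim L^{4c+3}s\bigl(p+Bp^2r_{j_0}^{d+b}\bigr)\lesssim L^{4c+3}sBp^2\bigl(r_J^d+r_{j_0}^{d+b}\bigr).
\]
For fixed $f$, apply Lemma~\ref{LemChain} to the states at the block boundaries, and then average over $f$. The laws of $W_N$ under $\E P_{j_0}^{\otimes N}$ and $\E P_\infty^{\otimes N}$ are within total variation
\begin{equation}\label{eq:final}
o(1)+O\Bigl(L^{4c+4}sNp^2\bigl(r_J^d+r_{j_0}^{d+b}\bigr)\Bigr)^{1/2}.
\end{equation}
By \eqref{eq:small}, $sNp^2r_J^d\lesssim L^{2c+3-C'}$. If $j_0=J$, this also bounds the other term. If $j_0<J$, maximality gives $r_{j_0}^{2c-d}\lesssim L^{2c+3}Np^2$, so
\[
sNp^2r_{j_0}^{d+b}\lesssim L^{(2c+3)(d+b)}\,s\,(Np^2)^{\frac{2c+b}{2c-d}}\le L^{(2c+3)(d+b)-C'}.
\]
Thus \eqref{eq:final} is $o(1)$ for large $C$. Lemma~\ref{LemBlind}(1) completes the proof on $\T^m$.

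It remains to pass to the cube. The torus $\T^d$ embeds in $\R^{d+1}$, so it embeds in the given ball with trivial normal bundle. Take tubular coordinates $(u,y)$ with Jacobian $\mathcal J>0$, and replace $y_1$ by $\int_0^{y_1}\mathcal J(u,t,y_2,\dots,y_c)\,dt$. This yields a smooth volume-preserving embedding $\Phi$ of $\T^d\times\{|y|\le\rho_0\}$ into the ball, for a constant $\rho_0>0$. Extend $\Phi$ measurably to a measure-preserving map $\T^m\to[0,1]^m$. An algorithm on the cube, composed with $\Phi$, is an algorithm on $\T^m$ with the same memory.

If $\|f\|_{C^2}$ is below a small constant, the map $u\mapsto\Phi(u,f(u))$ is a uniformly bi-Lipschitz embedding with bounded second derivatives. By \eqref{eq:reach}, its image $M$ has reach bounded below. The density of $\mu=\Phi_*\mu_\infty$ on $M$ is also bounded below, and both bounds depend only on $d$ and $m$. By \eqref{eq:C2}, conditioning on this event changes the law of the stream by $o(1)$.
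\end{proof}

\section{Application to the Recovery of Barcodes}\label{Application}

\begin{theorem}\label{Main}
There is a constant $C$ such that, for all sufficiently small $p$ and all $s\ge L^4$,
\[
L^{-C}F_{\min\{d,2\}}(p,s)\le N^*(p,s)\le L^CF_d(p,s).
\]
In particular, $N^*(p,s)$ equals $F_d(p,s)$ up to a power of $L$, and WCLA is optimal up to such a factor, in each of the following cases:
\begin{enumerate}
\item $d\le2$;
\item $d\ge2c$;
\item $s\ge p^{-d(c+1)/(c(d+2))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{PropUpper}. For the lower bound, let $N\le L^{-C}F_b(p,s)$ and $p'=p/(2-p)$. Replacing $p$ by $p/2$ or $p'$ changes $F_b$ by a bounded factor. After increasing $C$, Theorem~\ref{ThmHide} therefore applies to all three fractions. Take independent random shapes $\mu$ and $\mu_1$ in the first ball, for the fractions $p$ and $p/2$, and $\mu_2$ in the second ball, for the fraction $p'$. Consider streams drawn from
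\[
(1-p)U+p\mu,\qquad U,\qquad(1-\tfrac p2)U+\tfrac p2\mu_1,\qquad(1-p)U+p\,\tfrac{\mu_1+\mu_2}2.
\]

We claim that the output laws of consecutive streams in this list are within $o(1)$. For the first two comparisons, this is Theorem~\ref{ThmHide}. For the third, replace each input independently, with probability $p/2$, by a sample from $\mu_1$. The measure $\mu_1$ and the replacements can be included in the seed. This operation turns $U$ and $(1-p')U+p'\mu_2$ into the third and fourth laws, so Theorem~\ref{ThmHide} applies again.

The first stream comes from one torus, and the last from two tori at some distance $D$, which is bounded below in terms of $m$. Both are shapes when $\tau$ and $a_0$ are small. The barcode $\mathcal B_0$ of the first consists of one infinite bar. That of the second has one additional bar, of length $D/2$. Their bottleneck distance is $D/4>2\varepsilon$, so no output is correct for both. Hence the algorithm cannot succeed with probability $\frac23$ on every shape.

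Finally, $F_b=F_d$ by definition in cases (1) and (2). In case (3) with $2<d<2c$, the minimum in both functions is $p^{-2-d/2c}/s$.
\end{proof}

\begin{remark}
One torus and two tori have different Betti numbers in each degree $0,\dots,d$. The lower bound therefore holds for computing any one of these numbers. Conversely, for $\varepsilon$ small compared with $\tau$, a finite set within Hausdorff distance $\varepsilon$ of $M$ determines the homology of $M$ \cite{NSW}. By Theorem~\ref{ThmStab}, the bounds of Theorem~\ref{Main} thus also hold for recovering homology.
\end{remark}

\begin{remark}
Let $d<2c$. With unlimited memory, the optimal length is $N\approx p^{-1-d/2c}$. Theorem~\ref{Main} shows that this length is attainable, up to logarithmic factors, exactly when $s$ is at least about $1/p\approx N^{2c/(2c+d)}$. Such a stream contains only about $pN\approx N^{d/(2c+d)}$ shape points. For a plane curve, every one-pass denoiser working at the statistical limit needs about $N^{2/3}$ bits, although the clean data have about $N^{1/3}$ points and the output has bounded size.
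\end{remark}

\section{Conclusion}\label{Conclusion}

We have determined how well reduction and denoising can be combined in one pass for curves and surfaces of bounded reach in uniform noise. When $d\ge2c$, as for surfaces in $\R^3$, polylogarithmic memory costs only logarithmic factors in the stream length. When $d<2c$, the cost is polynomial. For curves and surfaces, a thresholded lattice restricted to random windows is then optimal at every memory size from $L^4$ upward. It acts as a histogram below $s_*=p^{-1/2-d/4c}$ and as a subsample above it.

Our bounds do not match when $3\le d<2c$ and $s<p^{-d(c+1)/(c(d+2))}$. We expect $F_d$ to be correct there too, but we have not proved it. The loss comes from the terms with $\rho\gg r_j^2$ in \eqref{eq:step3}. The exact logarithmic factors, the dependence on $\varepsilon$, and the tradeoff for several passes also remain open.

\end{document}
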